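# Root-n causal inference under a continuum of versions of treatment: the smoothness threshold in saturated causal diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

When the version of a treatment is a continuous vector, no two individuals share a version and any analysis must pool versions that differ. We ask how smoothly the other variables must depend on the version for a causal effect to be estimable at the rate $n^{-1/2}$. We consider causal diagrams with hidden confounders, finite-valued treatments and a binary outcome. Each conditional density is bounded away from zero and infinity and has its own Hölder exponent, possibly zero. Call two variables a critical pair if confounding them would destroy identification.

Suppose that the diagram is saturated (it implies no equality constraints) and that its only continuous variable has dimension $d$. We prove that an identified effect is root-$n$ estimable if the exponents of every critical pair sum to more than $d/2$, and is not if those of some critical pair sum to less than $d/2$. The boundary case is left open. This extends the known threshold for covariate adjustment to every identified effect in every such diagram, including effects of time-varying treatments. An example shows that saturation cannot be dropped. For arbitrary diagrams with several continuous variables we give a sufficient condition and a necessary condition. In particular, every identified effect is root-$n$ estimable when all exponents exceed a quarter of the total continuous dimension.

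## 1. Introduction

VanderWeele and Hernán (2011) showed that the overall effect of a point treatment can be identified without data on its versions. They observed that this may fail for a time-varying treatment, because an earlier version can confound a later treatment, and they left that setting open. They also noted that treating every version separately leaves few observations for each one. When the version is a dose, a time of initiation or a vector of features of an operation, the two difficulties meet. The version must be controlled for, and yet each version is seen only once.

Identification is then not enough. Robins and Ritov (1997) showed that an effect identified by adjusting for a continuous variable need not have a uniformly consistent estimator. For covariate adjustment the smoothness required is known. With a $d$-dimensional covariate, root-$n$ estimation is impossible if the Hölder exponents of the propensity score and the outcome regression sum to less than $d/2$ (Robins et al., 2009). Higher-order influence functions attain it if they sum to more (Robins et al., 2008), even when the covariate density has no smoothness (Liu et al., 2017).

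Higher-order estimators have been built for further particular classes of functionals, including two-occasion missing data (Robins et al., 2008) and general treatment models (Zhang et al., 2026). For general diagrams with hidden variables, identification is completely understood (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). First-order estimators are also available (Jung et al., 2021; Bhattacharya et al., 2022; Guo and Nabi, 2024). To our knowledge, there has been no result that reads the smoothness threshold off the diagram.

The purpose of this article is to give one. In section 2 we describe the model and the graphical notions needed. In section 3 we state the threshold, together with the more general upper and lower bounds from which it follows. Section 4 treats time-varying treatments and mediators. Section 5 shows what can go wrong when the diagram is not saturated. An illustration is given in section 6, and section 7 discusses what remains open. All proofs are in the supplementary materials.

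## 2. Causal Diagrams and Approximate Irrelevance of Versions

Let $G$ be a causal directed acyclic graph with observed variables $V$ and mutually independent hidden variables that have no parents. We fix a topological order. Each observed variable either takes finitely many values (at least two) or is continuous, with values in a unit cube. Let $d\geq1$ be the total number of continuous coordinates. The leading example of a continuous variable is a version $K$, but continuous variables may sit anywhere in the diagram. Densities and integrals over observed variables refer to uniform probability measures.

The *mechanism* of $v\in V$ is its conditional density $p_v$ given its observed and hidden parents. Fix $0<b<1$, $\Lambda>1$ and exponents $s_v\geq0$. The model $\mathcal M$ consists of all distributions of the hidden variables and all mechanisms such that

$$b\le p_v\le 1/b \tag{1}$$

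and, for every value of the discrete and hidden arguments,

$$p_v\text{ has Hölder-}s_v\text{ norm at most }\Lambda\text{ in its continuous observed arguments.} \tag{2}$$

These arguments include $v$ itself when $v$ is continuous. For $s>0$ the norm is the maximum of two quantities: the largest supremum of a derivative of order less than $s$, and the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of a derivative of order $\lceil s\rceil-1$. When $s_v=0$, condition (2) is dropped. We put $s_v=\infty$ exactly when $p_v$ has no continuous observed argument.

Condition (2) is a graded form of treatment variation irrelevance. If $s_v\le1$, two versions a distance $h$ apart differ in their direct effect on $v$ by at most order $h^{s_v}$. As with exact irrelevance, a version may matter much for one variable and little for another.

Let $A$ be a set of finite-valued treatments and $Y\notin A$ a binary outcome. Our target is

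$$\theta=\mathrm E\{Y(a)\},$$

given by the usual truncated factorization. The version follows its own mechanism, so $\theta$ is the mean $\mathrm E\{Y(a,K(a))\}$ in the overall treatment effect of VanderWeele and Hernán. If $A$ is a dichotomized dose and $K$ is the position of the dose within its category, and neither has a hidden parent, then $\theta$ is the mean under a representative intervention (Young et al., 2019). For $n$ independent observations of $V$, write

$$R_n=\inf_{\hat\theta}\sup_{\mathcal M}\{\mathrm E(\hat\theta-\theta)^2\}^{1/2}.$$

We now turn to the graph. Join two observed variables if they share a hidden parent. A set $F\subseteq V$ is *connected* if it is connected by such joins among its own members. The *districts* of $F$ are its connected components. A *sink* of $F$ is a member with no child in $F$, and $pa(F)$ is the set of observed parents of members of $F$.

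Let $D$ consist of $Y$ and all observed variables with a directed path to $Y$ that contains no treatment. A *hedge* for a set $B$ is a connected set $Z\not\subseteq B$ whose sinks all lie in one district of $B$. In this language, the completeness theorem for identification says that the effect is identified in $G$ if and only if there is no hedge for $D$ (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). We use "identified" in this graphical sense.

For a pair $e=\{v,w\}$ of distinct observed variables, let $G+e$ be $G$ with a new hidden common cause of $v$ and $w$. We call $e$ *critical* if the effect is identified in $G$ but not in $G+e$. Define

$$\sigma=\min\{s_v+s_w:\{v,w\}\text{ is critical}\}, \tag{3}$$

with $\sigma=\infty$ if there is no critical pair. Computing $\sigma$ takes one run of the identification algorithm for each pair.

Finally, $G$ is *saturated* if for every two observed variables $u,v$ there is a connected set $Z$ such that

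$$\text{the sinks of }Z\text{ lie in }\{u,v\},\qquad\text{and}\qquad u,v\in Z\cup pa(Z). \tag{4}$$

This says that every pair is densely connected, which is the graphical condition for the absence of equality constraints (Shpitser et al., 2018; Evans, 2018, 2021). Only (4) is used below. It holds if every two observed variables are joined by an arrow or a hidden common cause. It therefore covers the usual nonparametric models for adjustment, for the front-door formula and for the longitudinal g-formula.

## 3. Estimation of Causal Effects Under a Continuum of Versions

Our main result is the following.

**Theorem 1.** Suppose that $G$ is saturated, the effect is identified, and exactly one observed variable is continuous.

(i) If $\sigma>d/2$, then $R_n=O(n^{-1/2})$, and this rate is attained by an asymptotically linear estimator.

(ii) If $\sigma<d/2$, then root-$n$ estimation is impossible. For every $\epsilon>0$ there are constants $c,C>0$ such that, for all large $n$,

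$$c\,n^{-2\sigma/(2\sigma+d)}\le R_n\le C\,n^{-\sigma/d+\epsilon}.$$

The threshold can be understood in terms of multiple versions. Pooling versions within cubes of side $h$ creates a coarse treatment whose remaining versions are hidden. These act as a hidden common cause of $v$ and $w$, of strength $h^{s_v+s_w}$. A sample can populate about $n$ cubes, so $h$ is about $n^{-1/d}$. The strength falls below $n^{-1/2}$ when $s_v+s_w>d/2$.

This heuristic does not explain why pairs can be examined one at a time. Pooling confounds all the pairs at once, and several pairs that are separately harmless may together destroy identification. The graphical part of the proof shows that, in a saturated diagram, the identifying formula can be arranged so that such combinations cost nothing further.

Theorem 1 follows from two results that allow any number of continuous variables. Given $\tau>0$, call a pair $\{v,w\}$ *weak* if $s_v+s_w<\tau$.

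**Theorem 2.** Let $0<\tau<\infty$, and suppose that either

(a) $G$ is saturated, the effect is identified, and no weak pair is critical; or

(b) the effect is identified after every weak pair is simultaneously given a hidden common cause.

Then for each $\delta\in(0,1)$ there is an estimator with

$$\sup_{\mathcal M}\{\mathrm E(\hat\theta-\theta)^2\}^{1/2}\le C\{n^{-1/2}+n^{-(1-\delta)\tau/d}\}.$$

If $(1-\delta)\tau>d/2$, then at every member of $\mathcal M$,

$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\{\psi(X_i)-\mathrm E\psi\}+o_p(n^{-1/2}).$$

Here $X_1,\dots,X_n$ are the observations, and $\psi$ is the derivative of an identifying formula with respect to the observed density.

Thus $\psi-\mathrm E\psi$ is the nonparametric influence function of that formula. If every exponent exceeds $d/4$, we may take $\tau=2\min_v s_v$, and then no pair is weak. Part (b) therefore gives root-$n$ estimation of every identified effect in every diagram under that condition.

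**Theorem 3.** Let $G$ be any diagram and let $e=\{v,w\}$ be a critical pair. Put $\sigma_e=s_v+s_w$, and let $d_e$ be the number of continuous coordinates that are arguments of both $p_v$ and $p_w$. If $\sigma_e<d_e/2$, then for some $c>0$ and all large $n$,

$$R_n\geq c\,n^{-2\sigma_e/(2\sigma_e+d_e)}.$$

Theorems 2(a) and 3 also give the exact threshold for a saturated diagram with several continuous variables, provided that some critical pair attaining (3) shares all of them.

## 4. Applications to Time-Varying Treatments and Mediators

Consider first a point treatment $A$, followed by its version $K$ and then $Y$, with discrete baseline confounders. Only $p_K$ and $p_Y$ involve the version, and confounding $K$ with $Y$ leaves the overall effect identified. No smoothness is needed. This agrees with the finding of VanderWeele and Hernán that versions can be ignored in this setting.

If $K$ instead precedes $A$ and confounds its effect, the only critical pair is $\{A,Y\}$. Theorem 1 then gives the threshold $s_A+s_Y=d/2$, with no smoothness condition on the density of $K$, as in Liu et al. (2017).

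Now let the variables occur in the order

$$C,\ A_1,\ K,\ L_1,\ A_2,\ \dots,\ L_{T-1},\ A_T,\ Y\qquad(T\geq2).$$

Here $K$ is the version of the first treatment, all other variables are finite-valued, and each variable is a parent of all later ones. A hidden health status $U$ affects the covariates $L_t$ and the outcome.

**Theorem 4.** For $\theta=\mathrm E\{Y(a_1,\dots,a_T)\}$ in this diagram, Theorem 1 applies with

$$\sigma=\min_{t\geq2}s_{A_t}+\min(s_{L_1},\dots,s_{L_{T-1}},s_Y).$$

If $U$ also affects the choice of version, then $s_K$ is added to the list in the second minimum.

Smooth treatment decisions can thus compensate for rough responses, and conversely. The smoothness of the version's own density matters only when the choice of version is confounded.

Irrelevance of the version for the outcome does not remove the requirement. Take $T=2$ and delete the arrows $K\to Y$ and $L_1\to Y$, so that the version has no effect at all on $Y(a_1,a_2)$. The pair $\{L_1,A_2\}$ is still critical, with hedge $\{L_1,A_2,Y\}$. By Theorem 3, root-$n$ estimation fails if $s_{L_1}+s_{A_2}<d/2$.

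Suppose next that, in the diagram of Theorem 4, each of the first $T-1$ treatments is followed by a continuous version. Let their total dimension be $d$, and let all finite exponents equal $s$. The critical pair $\{A_T,Y\}$ shares every version, so the threshold is $s=d/4$.

Lastly, consider the front-door diagram $A\to M\to Y$ with $A$ and $Y$ confounded. If the mediator is the continuous variable, then $\sigma=s_M+s_Y$. If the mediator is finite-valued and a continuous baseline variable affects $A$, $M$ and $Y$, then $\sigma=s_M+\min(s_A,s_Y)$.

## 5. When the Diagram Is Not Saturated

A diagram with equality constraints can identify an effect by several formulas. One weak pair may invalidate one formula while another weak pair invalidates the other.

**Theorem 5.** Let a continuous $K$ be a parent of binary variables $A$, $M$ and $Y$. Let the only other arrows be $A\to M\to Y$, and let there be no hidden variables. Suppose $s_Y=0$ and $s_A=s_M=s$, where $d/4<s<d/2$. Then $\sigma=2s>d/2$, but $R_n\geq c\,n^{-2s/(2s+d)}$ for some $c>0$ and all large $n$.

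Here confounding of $A$ and $Y$ calls for the front-door formula, whereas confounding of $M$ and $Y$ calls for adjustment. The data cannot tell which has occurred. Saturation therefore cannot be dropped from Theorem 1(i).

## 6. Illustration

Suppose, hypothetically, that an operation is described by four continuous features, and that we want the joint effect of surgery and subsequent chemotherapy. Take the diagram of Theorem 4 with $T=2$ and $d=4$, so that the threshold is $2$.

Suppose that the chemotherapy decision has exponent $3/2$ in these features, and that postoperative status and survival each have exponent $1$. Then $\sigma=5/2$, and the effect is root-$n$ estimable however rough the density of the features may be. The usual first-order argument does not show this. The two regression rates are $n^{-3/14}$ and $n^{-1/6}$, and their product is $n^{-8/21}$.

If all three exponents are $1/2$, then $\sigma=1$. No estimator can then converge uniformly faster than $n^{-1/3}$, even though every operation is recorded exactly and the effect is identified.

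## 7. Discussion

In a saturated diagram with one continuous variable, the smoothness needed for root-$n$ estimation is determined by a question about identification: which single hidden common causes would destroy it? The connection arises because pooling versions turns a recorded variable into a partly hidden one.

Several questions remain. We have not settled the case $\sigma=d/2$, and below the threshold our two bounds on the rate differ. With several continuous variables the upper bound uses their total dimension, while the lower bound uses the dimension shared by a pair. For unsaturated diagrams, Theorem 5 shows that an exact criterion must involve more than critical pairs. Finally, the estimator is tuned using the exponents and may involve derivatives of high order. It establishes what is attainable, and we make no claim about its performance in small samples.

## Supplementary Materials

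### Proofs of Theorems 1-5.

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on the grid size $N$, or on the member of $\mathcal M$. We first prove three lemmas needed for Theorem 2.

### Arranging the identifying formula.

Following Tian and Pearl (2002), let $Q[F]$ be the average of $\prod_{v\in F}p_v$ over the hidden variables, regarded as a function of all the observed variables. Then $Q[V]$ is the observed density $p$, and $Q[\emptyset]=1$. Also

$$\theta=\int\omega\,Q[D], \tag{5}$$

where $\omega$ is $y\,1\{x_A=a\}$ times the number of values of $A$. Three facts follow directly from the definition.

* If $v$ is a sink of $F$, then $\int Q[F]\,dx_v=Q[F\setminus v]$.
* $Q[F]$ is the product of $Q[\Delta]$ over the districts $\Delta$ of $F$.
* $Q[F]$ lies between $b^{|V|}$ and $b^{-|V|}$, and has bounded Hölder norm with exponent $s(F)=\min(\tau,\min_{v\in F}s_v)$.

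Call disjoint sets $I,J\subseteq F$ *separated in $F$* if no district of $F$ meets both, either in $G$ or in $G+e$ for any single weak pair $e$. In that case let $F_I$ and $F_J$ be the unions of the $G$-districts of $F$ that meet $I$ and $J$. Factorization over districts gives

$$\frac{Q[F]}{Q[F\setminus I]}=\frac{Q[F\setminus J]}{Q[F\setminus(I\cup J)]}=\frac{Q[F_I]}{Q[F_I\setminus I]}, \tag{6}$$

and the same holds with $I$ and $J$ exchanged. No weak pair joins $F_I$ to $F_J$, so

$$s(F_I)+s(F_J)\geq\tau. \tag{7}$$

We call $F$, $F\setminus I$, $F\setminus J$ and $F\setminus(I\cup J)$ the corners of a *square*. By (6), the function $Q$ at any corner equals $fh/g$, where $g$ belongs to the opposite corner and $f,h$ to the adjacent ones. By (7), the ratios $f/g$ and $h/g$ have bounded Hölder norms with exponents summing to at least $\tau$.

The *recoverable* sets are the smallest family that contains $V$, is closed under deleting a sink, and contains the fourth corner of a square whenever it contains the other three.

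**Lemma 1.** Under either hypothesis of Theorem 2, $D$ is recoverable.

*Proof.* Let $v\in F$, and let $J$ be the set of its proper descendants along paths in $F$. Call $v$ *removable* from $F$ if $\{v\}$ and $J$ are separated in $F$. This strengthens the notion of a fixable vertex (Richardson et al., 2023). Sinks are removable.

If $F$ is recoverable, then so are $F\setminus J$ and $F\setminus(J\cup v)$, by deleting sinks. If $v$ is removable, completing the square shows that $F\setminus v$ is recoverable. Call a set *reachable* if it arises from $V$ by successively deleting removable vertices. Reachable sets are therefore recoverable.

*Hypothesis (b).* Let $G'$ be the diagram with all weak pairs confounded, and let $H$ be a district of $D$ in $G'$. We show that every $F\supsetneq H$ has a removable vertex outside $H$.

If $F$ is not connected in $G'$, take the last vertex of a $G'$-district of $F$ that does not contain $H$. If $F$ is connected in $G'$, then $F\not\subseteq D$. Since $F$ is not a hedge, it has a sink outside $H$.

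Thus $H$ is reachable. Disjoint unions of $G'$-districts of $D$ are separated in their union. Squares with the corner $\emptyset$ now assemble $D$ one district at a time.

*Hypothesis (a).* Districts and connectedness refer to $G$ unless stated otherwise. We begin with three facts about a reachable set $F$.

(F1) *A connected set $Z$ whose sinks lie in $F$ is contained in $F$.* Otherwise consider the first vertex of $Z$ to be deleted. It is not a sink of $Z$, so at that moment it has a child in its own district. It is then not removable.

(F2) *If $v$ is the last vertex of a district $\Delta$ of $F$, every earlier $u\in F\setminus\Delta$ is a parent of $\Delta$.* Take $Z$ from (4). The last vertex of $Z$ is $u$ or $v$, so $v\notin pa(Z)$, and hence $v\in Z$. By (F1), $Z\subseteq\Delta$. Therefore $u\in pa(Z)$.

(F3) *Any two sinks of $F$ belong to a connected subset of $F$ that has no other sinks.* Take $Z$ from (4). It lies in $F$ by (F1), so neither sink is in $pa(Z)$, and both are in $Z$.

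Call $B$ *safe* if there is no hedge for $B$ in $G$, or in $G+e$ for any weak $e$. By hypothesis $D$ is safe. Safety passes to two kinds of subset $B'\subseteq B$. In each case a hedge $Z$ for $B'$ would have to lie within $B$, since otherwise it would be a hedge for $B$.

* Suppose $B'$ is ancestral in $B$, meaning that it contains all parents in $B$ of its members. Every vertex of $Z$ has a directed path within $Z$ to a sink, which is in $B'$. So $Z\subseteq B'$, a contradiction.
* Suppose $B'=B\setminus v$, where $v$ is removable from some $F\supseteq B$. Then $v\in Z$, and $v$ has a child in $Z$. This contradicts removability.

We prove, by induction on $|F|+|B|$, that a safe subset $B$ of a reachable set $F$ is recoverable. Taking $F=V$ and $B=D$ will finish the proof. We may assume that $B$ is nonempty.

*Case 1: some $v\in F\setminus B$ is removable.* Replace $F$ by $F\setminus v$. In the remaining cases we may assume that all sinks of $F$ lie in $B$.

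*Case 2: some $v\in B$ is removable from $F$ and is not a sink of $F$.* Let $J\neq\emptyset$ be its proper descendants in $F$. The set $B\setminus v$ is a safe subset of $F\setminus v$. The sets $B\setminus J$ and $B\setminus(J\cup v)$ are ancestral in $B$, so they are safe subsets of $F\setminus J$. All three are recoverable by induction. Since $\{v\}$ and $J\cap B$ are separated in $B$, the set $B$ is recoverable too.

*Case 3: two sinks $y_1,y_2$ of $F$ lie in different districts of $B$.* The set $Z$ given by (F3) is then not contained in $B$. If a weak pair $e$ placed $y_1$ and $y_2$ in one district of $B$, then $Z$ would be a hedge in $G+e$. Hence $\{y_1\}$ and $\{y_2\}$ are separated in $B$. The other three corners of this square are proper ancestral subsets of $B$, and induction applies.

*Case 4: none of the above.* Only sinks are removable from $F$, and they all lie in one district of $B$. We show that $F=B$. If $F$ is connected, this follows at once from safety.

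Otherwise list the districts of $F$ as $\Delta_1,\dots,\Delta_k$, with last vertices $v_1>v_2>\dots>v_k$. Let $i\geq2$. By (F2), $v_i$ is a parent of $\Delta_1$, so it is not a sink and hence not removable. Its proper descendants lie in $\Delta_1\cup\dots\cup\Delta_{i-1}$. Therefore some weak pair $e_i$ joins $\Delta_i$ to a district $\Delta_{j(i)}$ with $j(i)<i$.

The set $\Delta_1\cup\Delta_2$ is connected in $G+e_2$. By (F2), each of its vertices up to and including $v_2$ has a child in the set. A vertex later than $v_2$ has all its children in $F$ inside $\Delta_1$. So every sink of $\Delta_1\cup\Delta_2$ is a sink of $F$. Safety gives $\Delta_1\cup\Delta_2\subseteq B$.

For $i\geq3$, suppose that $\Delta_1,\dots,\Delta_{i-1}$ lie in $B$. The set $\Delta_i\cup\Delta_{j(i)}$ is connected in $G+e_i$. By (F2) its sinks lie in $\Delta_{j(i)}$, which is a connected subset of $B$. Safety gives $\Delta_i\subseteq B$. Hence $B=F$, which is recoverable. ■

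### Evaluating the formula from local moments.

Cut each continuous coordinate into $N$ equal intervals. A *cell* is one of the resulting cubes together with a value of all the discrete variables. Let $\mathcal P_r$ be the space of complex functions that are polynomials of degree at most $r$ in each coordinate on every cell. Let $\Pi_r$ be the orthogonal projection onto $\mathcal P_r$.

After rescaling a cell, all norms on polynomials of a fixed degree are equivalent. In particular, $\Pi_r$ is bounded in supremum norm uniformly in $N$. It also commutes with integration over any variable.

Put $R=r+\lceil\tau\rceil$, and let $\Gamma_g$ be the operator $z\mapsto\Pi_R(gz)$ on $\mathcal P_R$. Define

$$\gamma=\Gamma_g^{-1}\Pi_Rh,\qquad S(f,g,h)=\Pi_r(f\gamma). \tag{8}$$

For positive $g$, the function $\gamma$ is the least squares approximation of $h/g$ with weight $g$. The map $S$ depends on its arguments only through their projections onto $\mathcal P_{2R}$. The next lemma uses the familiar product form of the bias of series estimators (Liu et al., 2017; Newey and Robins, 2018).

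**Lemma 2.** If $f,g,h$ belong to three corners of a square as above, then

$$\|S(f,g,h)-\Pi_r(fh/g)\|_\infty\le CN^{-\tau}.$$

*Proof.* Work on one cell with normalized uniform measure. Let $\alpha$ and $\beta$ be the exponents of $f/g$ and $h/g$. Taylor's theorem gives a polynomial $P$ of degree at most $\lceil\tau\rceil$ within $CN^{-\alpha}$ of $f/g$. If $\alpha=0$ we take $P=0$. In the same way, least squares optimality and the bounds on $g$ give $\|h/g-\gamma\|_2\le CN^{-\beta}$.

Let $\phi$ be a polynomial of degree at most $r$ in each coordinate, with $|\phi|\le1$. The residual $h/g-\gamma$ is orthogonal to $\phi P$ under the weight $g$. Hence

$$\Big|\int\phi f\,(h/g-\gamma)\Big|=\Big|\int g\,\phi\,(f/g-P)(h/g-\gamma)\Big|\le CN^{-\alpha-\beta}.$$

Since $\alpha+\beta\geq\tau$, equivalence of norms completes the proof. ■

No smoothness of $g$ itself was used. Now fix a derivation of a recoverable set $F$. It expresses $Q[F]$ as $T(p)$, where $T$ is composed of integrations and operations $(f,g,h)\mapsto fh/g$.

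**Lemma 3.** For each $r$ there are a degree $r^*$, a radius $\rho>0$ and rational maps $T_N$ from $\mathcal P_{r^*}$ to $\mathcal P_r$ with the following properties. The maps have real coefficients and do not depend on the member of $\mathcal M$. For all large $N$, uniformly over $\mathcal M$, and with $\bar p=\Pi_{r^*}p$:

(i) $\|T_N(\bar p)-\Pi_rQ[F]\|_\infty\le CN^{-\tau}$.

(ii) On the complex ball $\|q-\bar p\|_\infty<\rho$, the map $T_N$ is holomorphic, $\|T_N(q)\|_\infty\le C$, and $\|T_N'(q)z\|_2\le C\|z\|_2$.

In addition, at each fixed member of $\mathcal M$:

(iii) $T_N'(\bar p)^*\Pi_r\phi\to T'(p)^*\phi$ in $L^2$ for every $\phi\in L^2$.

*Proof.* We use induction on the derivation. For $F=V$ take the identity. To delete a sink, compose with integration over it. This operation commutes with $\Pi_r$ and is a contraction in both norms.

To complete a square, take the maps for the three known corners with output degree $2R$. Give them a common domain by first applying projections, and compose them with $S$.

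At the true value of $g$, the operator $\Gamma_g$ acts on each cell as a Hermitian matrix of fixed size with eigenvalues at least $b^{|V|}$. Adding $z$ to $g$ changes its operator norm by at most $\|z\|_\infty$. Hence $S$ is holomorphic and bounded on a supremum-norm ball of fixed radius about $(\Pi_{2R}f,\Pi_{2R}g,\Pi_{2R}h)$. Its derivative is

$$S'[\dot f,\dot g,\dot h]=\Pi_r\{\gamma\dot f+f\,\Gamma_g^{-1}\Pi_R(\dot h-\gamma\dot g)\}, \tag{9}$$

which is bounded in $L^2$ operator norm on that ball.

By Cauchy's estimates, the inner maps and $S$ are Lipschitz in supremum norm on smaller balls. Together with (i) for the inner maps, this shows that their values stay in the ball for $S$ when $\rho$ is small and $N$ is large. This proves (ii). Lemma 2 and the Lipschitz bound give (i).

For (iii), the adjoint of (9) at the true arguments sends $\Pi_r\phi$ to

$$(\gamma\,\Pi_r\phi,\ -\gamma z,\ z),\qquad z=\Gamma_g^{-1}\Pi_R(f\,\Pi_r\phi).$$

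The weighted projections onto $\mathcal P_R$ converge strongly to the identity as $N\to\infty$. Thus $\gamma$ is bounded and converges to $h/g$ in $L^2$, and $z\to f\phi/g$ in $L^2$. The limit is $(\phi h/g,\,-\phi fh/g^2,\,\phi f/g)$, which is the adjoint derivative of $fh/g$.

The point at which $S'$ is actually evaluated is within $CN^{-\tau}$ of the true one. By Cauchy's estimates this changes the operator by $O(N^{-\tau})$. The chain rule now gives (iii). ■

**Proof of Theorem 2.** By Lemma 1 we may apply Lemma 3 to $D$, with $r=0$. Put $\Psi(q)=\int\omega\,T_N(q)$. Since $\omega$ is constant on cells, (5) gives

$$|\Psi(\bar p)-\theta|\le CN^{-\tau}. \tag{10}$$

Apply Cauchy's estimates to $q\mapsto\Psi'(q)$. For $\|q-\bar p\|_\infty\le\rho/2$ and each fixed $j$, they give

$$|\Psi^{(j)}(q)[z_1,\dots,z_j]|\le C\|z_1\|_2\prod_{l=2}^j\|z_l\|_\infty. \tag{11}$$

We estimate $\Psi(\bar p)$ by a Taylor expansion with sample splitting, as in Koltchinskii and Li (2023). Take $N=\lfloor n^{(1-\delta)/d}\rfloor$ and an integer $k\geq4/\delta$. For a subsample, let $\hat p\in\mathcal P_{r^*}$ be the projection density estimator, defined by requiring $\int\phi\hat p$ to be the sample mean of $\phi$ for each $\phi\in\mathcal P_{r^*}$. It is unbiased for $\bar p$.

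Compute $\hat p_0$ from $\lceil n^{1-\delta/2}\rceil$ observations and $\hat p_*$ from all the others. Split these others into $k$ nearly equal parts, giving $\hat p_1,\dots,\hat p_k$. Define

$$\tilde\theta=\Psi(\hat p_0)+\Psi'(\hat p_0)[\hat p_*-\hat p_0]+\sum_{j=2}^k\frac1{j!}\Psi^{(j)}(\hat p_0)[\hat p_1-\hat p_0,\dots,\hat p_j-\hat p_0].$$

Let $\hat\theta$ be $\tilde\theta$ truncated to $[0,1]$, or zero if $\tilde\theta$ is undefined.

In a rescaled polynomial basis, each $\hat p_i$ has $O(N^d)$ coefficients. Each coefficient is an average of terms whose size and variance are at most $CN^d$. Bernstein's inequality gives

$$pr(\|\hat p_i-\bar p\|_\infty>n^{-\delta/8})\le CN^d\exp(-cn^{\delta/4}).$$

Since always $\|\hat p_i\|_\infty\le CN^d$, it follows that $\mathrm E\|\hat p_i-\bar p\|_\infty^2\le Cn^{-\delta/4}$. The exceptional event for $\hat p_0$ contributes $o(1/n)$ to the mean squared error. We therefore condition on a value of $\hat p_0$ outside it.

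The conditional mean of $\tilde\theta$ is the Taylor polynomial of $\Psi$ about $\hat p_0$, evaluated at $\bar p$. It differs from $\Psi(\bar p)$ by at most $Cn^{-(k+1)\delta/8}=o(n^{-1/2})$.

For $j\geq2$, write each argument as $(\hat p_i-\bar p)+(\bar p-\hat p_0)$ and expand. Apart from the conditional mean, every term has an argument $\hat p_i-\bar p$ that is independent of its other arguments. Given those, the term is a centered sample mean of a function whose $L^2$ norm is controlled by (11). Since $p$ is bounded, its second moment is at most $Cn^{-1-(j-1)\delta/4}$.

Let $\hat\psi\in\mathcal P_{r^*}$ represent $\Psi'(\hat p_0)$, so that $\|\hat\psi\|_2\le C$. We have shown that

$$\tilde\theta-\Psi(\bar p)=\int\hat\psi\,(\hat p_*-\bar p)+\text{a term with second moment }o(1/n),$$

uniformly over $\mathcal M$. The integral is a centered sample mean with variance at most $C/n$. With (10), this proves the risk bound.

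By (11) and Lemma 3(iii), $\hat\psi$ converges in $L^2$, in probability, to $\psi=T'(p)^*\omega$. The first subsample is a vanishing fraction of the data. Truncation is inactive with probability tending to one, because $0<\theta<1$. If $(1-\delta)\tau>d/2$, the bias (10) is $o(n^{-1/2})$, and asymptotic linearity follows. ■

### The lower bound.

The proof combines parity constructions for hidden confounding (Shpitser and Pearl, 2006; Evans, 2018) with the comparison of mixtures of locally perturbed densities (Birgé and Massart, 1995; Robins et al., 2009).

**Proof of Theorem 3.** In this proof write $\sigma$ and $d$ for $\sigma_e$ and $d_e$. Let $v$ precede $w$, and let $\kappa\in[0,1]^d$ be the shared coordinates. Each shared variable is $v$ itself or a parent of $v$, and each is a parent of $w$.

*Step 1: a random function that imitates a hidden common cause.* Take a smooth, even, nonnegative function $\varrho$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varrho(t-j)^2=1$. Put

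$$\varphi(t)=\varrho(t)\exp\Big(2\pi i\int_{-1}^t\varrho\Big/\int_{-1}^0\varrho\Big),\qquad \xi(\kappa)=\sum_{j\in\{0,\dots,N\}^d}\lambda_j\prod_{l=1}^d\varphi(N\kappa_l-j_l).$$

The $\lambda_j$ are independent and uniform on the unit circle. At every $\kappa$,

$$\mathrm E_\lambda\xi=\mathrm E_\lambda\xi^2=0,\qquad\mathrm E_\lambda|\xi|^2=1. \tag{12}$$

The function $\xi$ is bounded and has Hölder-$s$ norm at most $CN^s$. Its integral over any grid interval in any one coordinate is zero, because $\varphi$ integrates to zero on $[-1,0]$ and on $[0,1]$. Its restrictions to unions of grid cubes that do not touch are independent.

*Step 2: the models.* Label the values of a finite-valued $u$ by $0,\dots,r-1$, and put $\chi_u=e^{2\pi ix_u/r}$. Choose the labels for $Y$ so that $Y=(1+\chi_Y)/2$. For continuous $u$, put $\chi_u=e^{2\pi ix_{u,1}}$. A *monomial* is a product of integer powers of these functions. Its integral is $0$ or $1$.

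Since $e$ is critical, in $G+e$ there are a district $H$ of $D$ and a connected set $Z\supsetneq H$ whose sinks lie in $H$. Necessarily $Z\not\subseteq D$.

Let each member of $D\setminus Y$ choose one child in $D$. For $u\in D$, let $t_u$ be $\chi_u$ times the product of $\bar\chi_{u'}$ over those $u'$ that chose $u$. Then $\prod_{u\in D}t_u=\chi_Y$. For a small $\eta>0$, put $q_u=1+2\eta\,\mathrm{Re}\,t_u$ if $u\in D\setminus H$, and $q_u=1$ otherwise. Define

$$f_H=\prod_{u\in H}t_u,\qquad f_Z=-f_H\prod_{u\in Z\setminus H}q_u.$$

For $F=H$ and $F=Z$, expand $f_F$ into monomials with real coefficients. We call each term of the expansion a *component* on $F$. Its monomial involves only $F\cup pa(F)$, and each sink of $F$ appears to the first power. The monomial can therefore be written as $\prod_{u\in F}g_u$, where $g_u$ is $\chi_u$ times a monomial in the parents of $u$. To do so, assign the remaining power of each variable to one of its children in $F$.

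For each component choose a spanning tree of $F$ using the joins of $G+e$, and orient its edges. Attach a factor $\zeta$ to each edge as follows.

* For a join of $G$, let $\zeta$ be a fresh uniform point of the unit circle, carried by a hidden parent of the two endpoints.
* For the edge $e$, let $\zeta$ be a fresh independent copy of $\xi(\kappa)$. If $v$ is itself a shared variable, also move the factor $\chi_v$ from $g_v$ to $g_w$.

Give each $u\in F$ the amplitude $\epsilon_u=\eta^{|V|/|F|}$, and multiply one amplitude by the coefficient of the component. If the tree contains $e$, further multiply $\epsilon_v$ by $N^{-s_v}$ and $\epsilon_w$ by $\pm N^{-s_w}$. If it does not, multiply one amplitude by $\pm N^{-\sigma}$. The same sign is used in all components. Set

$$p_u^\pm=q_u+\sum_{\text{components containing }u}2\epsilon_u\,\mathrm{Re}\Big(g_u\prod_{\text{edges out of }u}\zeta\prod_{\text{edges into }u}\bar\zeta\Big).$$

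Every added term integrates to zero in $x_u$. This is due to $\chi_u$, or to $\xi$ where $\chi_v$ was moved. If $\eta$ is a small enough constant, (1) and (2) hold for all $N$ and all $\lambda$. The two signs thus define two priors on $\mathcal M$.

*Step 3: averages under the priors.* Expand $\prod_up_u^\pm$, and average over the hidden variables and $\lambda$. By (12), a term survives only if, for each tree edge, either both endpoints select its component or neither does. If both do, they must select the same one of the two conjugate terms.

Each component is therefore selected by all of its vertices or by none. All components contain $H$, so at most one is selected. The observed densities $p^\pm$ satisfy

$$\mathrm E_\lambda p^\pm=\prod_uq_u\pm2\eta^{|V|}N^{-\sigma}\,\mathrm{Re}\Big(f_H\prod_{u\notin H}q_u+f_Z\prod_{u\notin Z}q_u\Big)=\prod_uq_u. \tag{13}$$

In the corresponding expansion of $Q[D]$, the components on $Z$ cannot survive, because $Z\not\subseteq D$. Hence $\mathrm E_\lambda\theta^\pm=\theta_0\pm c_0N^{-\sigma}$, where

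$$c_0=2\eta^{|V|}\,\mathrm{Re}\int\frac{1+\chi_Y}2\,f_H\prod_{u\in D\setminus H}q_u .$$

Every monomial in this integral has a nonnegative coefficient, and $\chi_Y\prod_{u\in D}t_u=1$ is among them. So $c_0>0$.

Put $m=N^d$. If neither $v$ nor $w$ is in $D$, then $\theta^\pm$ does not depend on $\lambda$. Otherwise all the shared variables are in $D$, since treatments are finite-valued. Then $\theta^\pm$ is a sum over the $m$ cubes of terms of size at most $C/m$, each independent of all but boundedly many others. In both cases

$$\mathrm{var}_\lambda\,\theta^\pm\le C/m=o(N^{-2\sigma}). \tag{14}$$

*Step 4: the mixtures are close.* The law of the cube containing $\kappa$ does not depend on $\lambda$. Indeed, only $p_v$ and $p_w$ involve $\lambda$, and $w$ comes after every shared variable. The same is true of $v$ unless it is shared. In that case it is the last shared variable, and integrating it over its own cube removes $\xi$. By (13), the law of the cube is also the same for the two signs. Each cube has probability at most $C/m$.

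Condition on the cubes of the $n$ observations. Link two observations if their cubes coincide or touch, and call the resulting connected groups *clusters*. Under either mixture the clusters are conditionally independent. The density of a cluster is $\mathrm E_\lambda\prod_ip^\pm(x_i)$, divided by a constant that is the same for both signs. By (13), clusters of size one have the same law under the two mixtures.

For a cluster of size $r$, the expression $\mathrm E_\lambda\prod_ip^\pm(x_i)$ is at least $c^r$. Its expansion has at most $C^r$ terms, each at most $C^r$ in size. A term depends on the sign only if some component contributes its signed amplitude an odd number of times.

If that component does not use $e$, the term carries the factor $N^{-\sigma}$. If it does use $e$, the term has an odd number of that component's factors at $w$. Since $\xi$ and $-\xi$ have the same law, its mean vanishes unless it also has one of that component's factors at $v$. It then carries $N^{-s_v-s_w}$.

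The squared Hellinger distance for the cluster is therefore at most $C^rN^{-2\sigma}$. Counting spanning trees, the expected number of clusters of size $r$ is at most

$$\binom nr r^{r-2}(C/m)^{r-1}\le n(C'n/m)^{r-1}.$$

Squared Hellinger distance is subadditive over independent factors. When $n/m\to0$, the squared distance between the two mixtures is thus at most

$$\sum_{r\geq2}n(C'n/m)^{r-1}C^rN^{-2\sigma}\le Cn^2N^{-d-2\sigma}.$$

Take $N=\lceil Ln^{2/(d+2\sigma)}\rceil$ for a large constant $L$. Since $2\sigma<d$, we have $n/m\to0$. For large $n$ the total variation distance between the mixtures is then at most $1/2$.

By (14), $\theta^\pm$ lies within $c_0N^{-\sigma}/2$ of $\theta_0\pm c_0N^{-\sigma}$ with prior probability tending to one. Use the sign of $\hat\theta-\theta_0$ as a test between the mixtures. Under one of the two priors, the estimator must err by at least $c_0N^{-\sigma}/2$ with probability at least $1/4-o(1)$. This proves the bound. ■

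**Proof of Theorem 1.** If $\sigma>d/2$, apply Theorem 2(a) with a finite $\tau\in(d/2,\sigma]$ and small $\delta$. If $0<\sigma<d/2$, the upper bound follows by taking $\tau=\sigma$. For $\sigma=0$ it is trivial. When $\sigma$ is finite, both mechanisms of a pair attaining (3) have the unique continuous variable as an argument. Thus $d_e=d$, and Theorem 3 gives the lower bound. ■

**Proof of Theorem 4.** The diagram is saturated, $D$ consists of all the non-treatments, and the only sink of any set is its last vertex. A hedge is therefore a connected set that contains a treatment and ends in a non-treatment. There is none in $G$, since treatments have no hidden parents.

A pair is critical exactly when it joins a treatment $A_t$ to a non-treatment whose district contains a vertex later than $A_t$. Both exponents are finite only if $t\geq2$ and the other member is $K$, some $L_j$, or $Y$. The district of $L_j$ or $Y$ contains $Y$, so these pairs are critical. The district of $K$ is $\{K\}$, which precedes $A_t$, unless $U$ affects $K$. In that case it also contains $Y$. ■

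**Proof of Theorem 5.** Here $D=\{K,M,Y\}$. After one pair is confounded, a hedge must consist of $A$ and a child of $A$. Thus $\{A,M\}$ is the only critical pair, and $\sigma=2s$.

Use the construction in the proof of Theorem 3 with $\kappa=K$, $q_M=1+\eta\chi_A\chi_M$, and all other $q_u=1$. Take the components from

$$f_{\{A,Y\}}=-\chi_A\chi_Y,\qquad f_{\{M,Y\}}=(\chi_M\chi_A)(\chi_Y\chi_M)+\eta\,\chi_M\chi_Y.$$

Each component has a single edge, to which we attach its own copy of $\xi$. Multiply the amplitude at $A$ or $M$ by $N^{-s}$, and the amplitude at $Y$ by $\pm1$.

All components contain $Y$, and $f_{\{A,Y\}}\,q_M+f_{\{M,Y\}}=0$. Hence $\mathrm E_\lambda p^\pm=\prod_uq_u$, as in (13). Only the components on $\{M,Y\}$ survive in $Q[D]$, so

$$\mathrm E_\lambda\theta^\pm=\tfrac12\pm\eta^{|V|}N^{-s}\chi_A(a),\qquad|\chi_A(a)|=1.$$

The variable $K$ is uniform in all these models, and the exponents along each edge sum to $s<d/2$. The variance bound (14) and Step 4 therefore apply with $s$ in place of $\sigma$, and they give the stated bound. ■
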